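# Itemized Decision Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal asks an expert which combination of projects to run. She follows the advice, observes the returns of the projects she ran, and pays the expert. Oesterheld and Conitzer showed that if she picks a single option, a payment rule that elicits an honest recommendation can elicit nothing about that option except its expected utility. We ask when a principal who runs several projects can obtain an *itemized* forecast, with one expected return for each project she runs. This is possible if and only if any two neighboring plans differ by at most one project on each side. For yes-or-no projects this condition is gross substitutes, and for linear programs it is nondegeneracy. Under the condition, we determine exactly what can be elicited, which is often much more than expectations. A principal who funds the best $k$ of $n$ projects can learn the entire joint distribution of the best $k-1$, but only the mean of the $k$-th. Finally, we characterize the proper rules for principals who solve a possibly degenerate linear program. These rules sell the expert shares in Minkowski summands of the feasible polytope. Thus the expected total is the only elicitable forecast precisely when that polytope is indecomposable.

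## 1 Introduction

Suppose that a firm has many candidate projects and cannot pursue them all. It might be funding ten of a hundred proposals, assigning managers to branches, or routing shipments. An expert knows more than the firm about the projects' returns. The firm will implement the plan he recommends, and will then see the return of each project in that plan and of no other. For its budgeting, the firm would like to know in advance what each chosen project is expected to earn. Can it reward such an itemized forecast without giving the expert a reason to recommend a worse plan? Can it also learn how risky the chosen projects are? How do the answers depend on the firm's constraints?

When forecasts do not affect decisions, proper scoring rules elicit the expert's whole belief (Brier, 1950; Savage, 1971; Gneiting and Raftery, 2007). When they do, the expert may steer the firm toward outcomes on which he scores well (Othman and Sandholm, 2010). Oesterheld and Conitzer (2021) characterize the *decision scoring rules* that avoid this problem. These rules sell the expert shares in the firm, and they reveal only the expected utility of the recommended action. In that model, any action can have any outcome distribution, regardless of the others. Plans built from projects are different, because two plans with a project in common also have its return in common. The pattern of these overlaps turns out to determine what can be elicited.

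**Contributions** We describe the model in Section 2 and show in Section 3 how ties between plans constrain the expert's score. We then prove three main results.

- Itemized forecasts can be elicited if and only if moving to a neighboring plan never brings in two new projects at once (Section 4). For yes-or-no projects, this characterizes gross substitutes valuations and, as a special case, matroids.
- Under this condition, a single rule also elicits the joint distribution of those chosen projects that no unchosen project is next in line to displace. No proper rule elicits more (Section 5). The rule uses one expert, one observation and no randomization, and it assumes no gap between the best and second-best plans.
- For linear programs, we characterize all proper rules and show that they can elicit exactly a certain projection of the shadow prices (Section 6). In an assignment problem, for example, only the expected total can be elicited. In a generic transportation problem, the expected return of every route in use can be elicited.

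Section 7 covers related work. Proofs are in the appendix.

## 2 Setup

There is a set $N=\{1,\dots,n\}$ of *projects* with random returns $Y\in\mathbb R^n$. The principal (she) chooses from a finite set $\mathcal X\subset\mathbb R^n_{\ge0}$ of *plans*. Plan $x$ runs project $i$ at scale $x_i$ and gives her utility $x\cdot Y+v(x)$, where $v(x)$ accounts for known costs and synergies. The plan *uses* the projects in $S(x)=\{i:x_i>0\}$, and only their returns are observed.

The expert (he) is risk neutral. His *belief* is a finitely supported distribution $P$ on $\mathbb R^n$. We write $\mu,\mu',\hat\mu$ for the means of $P,P',\hat P$. We write $P_T$ for the marginal of $P$ on $T\subseteq N$, and $\delta_y$ for the point mass at $y$. Let

$$V(\mu)=\max_{x\in\mathcal X}\,\big(x\cdot\mu+v(x)\big),\qquad R_x=\{\mu: x\cdot\mu+v(x)=V(\mu)\}.$$

Plan $x$ is *optimal* at $\mu$, or under $P$, if $\mu\in R_x$. We assume that every project is used by some plan and that every plan is the unique optimum at some $\mu$. The interior of $R_x$ is then nonempty and consists of the points where $x$ is the unique optimum.

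A *report* is a pair $(x,\hat P)$ with $x$ optimal under $\hat P$. It is *honest* if $\hat P=P$. The principal implements $x$ and pays according to a *decision scoring rule* (DSR). This is a real-valued function $s(x,\hat P,y)$ that depends on $y$ only through $y_{S(x)}$. We abbreviate $s(x,\hat P,P)=\mathbb E_{Y\sim P}[s(x,\hat P,Y)]$. A report is *best under $P$* if it maximizes this expectation.

**Definition 1.** A DSR is *proper* if, under every belief $P$, every honest report is best. We then write $G(P)$ for the expected score of an honest report.

**Definition 2.** A proper DSR is *strictly proper w.r.t. the recommendation* if $x$ is optimal under $P$ whenever $(x,\hat P)$ is best under $P$. It is *itemizing* if $\hat\mu_{S(x)}=\mu_{S(x)}$ whenever $(x,\hat P)$ is best under $P$.

**Definition 3.** A proper DSR *pools* two beliefs if some report is best under both.

If two beliefs are pooled, the expert has no strict incentive to reveal which of them he holds. Our constructions remain valid on any smaller class of beliefs, such as independent binary returns. Our impossibility results use the full class.

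**Example 1** (The best $k$ of $n$)**.** Let the plans be the 0/1 vectors with $k$ ones, and let $v=0$. Consider

$$s(x,\hat P,y)=\sum_{i\in S(x)}e^{\hat\mu_i}(1+y_i-\hat\mu_i).$$

The expected score is at most $\sum_{i\in S(x)}e^{\mu_i}$, with equality exactly when $\hat\mu_{S(x)}=\mu_{S(x)}$. This bound is largest when $x$ consists of $k$ projects with the highest means. So $s$ is proper and itemizing.

**Example 2** (Two bundles)**.** Let the principal choose between running $\{1,2\}$ and running $\{3,4\}$, as when she assigns two managers to two branches. The same formula is now improper. At $\mu=(1,1,3,-2)$ the first bundle is better, but the expert prefers the second because $e^3+e^{-2}>2e$. We will see that no other formula is proper and itemizing either.

## 3 Ties between plans constrain the score

An honest expert's score cannot depend on projects that his recommendation leaves out. When several plans are tied, this holds for each of them.

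**Lemma 3.1.** *Let $s$ be proper.*

*(a) $G$ is convex, and it is continuous on every segment between two beliefs.*

*(b) If $x$ is optimal under both $P$ and $P'$, and $P_{S(x)}=P'_{S(x)}$, then $G(P)=G(P')$.*

*(c) Let $Q=\frac12P+\frac12P'$. If $G(P)=G(P')=G(Q)$, then every report $(x,Q)$ is best under both $P$ and $P'$.*

Ties also constrain the score at beliefs with a unique optimum, because we can create ties by changing the means of unused projects.

**Lemma 3.2.** *Let $s$ be proper, let $x$ be optimal under $P$, and let $\eta\in R_x$ agree with $\mu$ on $S(x)$. Let $K$ be the set of projects used by every plan that is optimal at $\eta$. Then*

$$G(P)=G(P_K\otimes\delta_{\eta_{N\setminus K}}).$$

To construct proper rules, call a convex function $F\colon\mathbb R^n\to\mathbb R$ *observable* if, for every plan $x$, its restriction to $R_x$ depends only on $\mu_{S(x)}$. For example, $V$ is observable.

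**Lemma 3.3.** *Let $F$ be observable. For every report $(x,\hat P)$, there is a subgradient $q$ of $F$ at $\hat\mu$ that vanishes outside $S(x)$. With any such choice of subgradients,*

$$s_F(x,\hat P,y)=F(\hat\mu)+q\cdot(y-\hat\mu)$$

*is a proper DSR with $G(P)=F(\mu)$.*

Under $s_F$, the expert buys $q_i$ shares in project $i$.

## 4 Forecasts can be itemized exactly when projects enter one at a time

**Definition 4.** Two plans $x,x'$ are *neighbors* if $R_x\cap R_{x'}$ has dimension $n-1$. The principal's problem has the *single-entry property* if $|S(x')\setminus S(x)|\le1$ for every ordered pair of neighbors $x,x'$.

When $v=0$, neighbors are the endpoints of an edge of the convex hull of $\mathcal X$. Example 1 has the single-entry property, and Example 2 does not.

**Theorem 4.1.** *An itemizing proper DSR exists if and only if the problem has the single-entry property. In that case there is one that is affine in the returns and strictly proper w.r.t. the recommendation.*

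### 4.1 The construction

The formula of Example 1 relies on the optimal plan being determined by the order of the means. This fails once projects have different scales or there are synergies. We instead score a vector that extends the chosen projects' means by a break-even value for each unchosen project. Let $1/M$ be the smallest positive entry of any plan.

**Lemma 4.2.** *Assume the single-entry property.*

*(a) For every $\mu$, the set $\{\eta\ge\mu:V(\eta)=V(\mu)\}$ has a coordinatewise greatest element $\mu^*$.*

*(b) If $\mu\in R_x$, then $\mu^*\in R_x$ and $\mu^*_{S(x)}=\mu_{S(x)}$. On $R_x$, the vector $\mu^*$ depends only on $\mu_{S(x)}$.*

*(c) For every $j\in N$, the function $F_j(\mu)=MV(\mu)-\mu^*_j$ is convex and observable.*

We call $\mu^*$ the *break-even vector*. Set $F_0=V$. For a report $(x,\hat P)$, let $q^j$ be a subgradient of $F_j$ as in Lemma 3.3, taking $q^0=x$. The rule that proves Theorem 4.1 is

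$$s^{\mathrm{item}}(x,\hat P,y)=\sum_{j=0}^n e^{F_j(\hat\mu)}\big(1+q^j\cdot(y-\hat\mu)\big).\tag{1}$$

For 0/1 plans, $F_j$ is the value of a hypothetical firm that must run project $j$ but forfeits its return. Rule (1) sells the expert shares, at increasing prices, in the real firm and in $n$ hypothetical ones. The single-entry property ensures that their returns can be computed from the projects actually run. The expert's purchases reveal the values of all $n+1$ firms, and these determine $\mu^*$.

### 4.2 The impossibility is not confined to ties

If two projects leave together when the principal moves to a neighboring plan, then at the tie the score cannot depend on how their joint contribution is split. This has consequences away from the tie.

**Proposition 4.3.** *Let $x,x'$ be neighbors with $|S(x)\setminus S(x')|\ge2$, and let $s$ be proper.*

*(a) There is $\rho>0$ with the following property. For every $\epsilon>0$, some expert for whom $x$ is the unique optimum can recommend $x$, misreport the mean of a project in $S(x)$ by at least $\rho$, and lose less than $\epsilon$.*

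*(b) If $S(x')\not\subseteq S(x)$, then some such experts lose nothing, and their mean vectors form a set with nonempty interior.*

The extra hypothesis in (b) holds automatically if all plans use equally many projects, and also in the linear programs of Section 6. It cannot be dropped in general (Remark D.2).

### 4.3 Gross substitutes and matroids

Let $\mathcal X\subseteq\{0,1\}^n$, and think of $-\mu$ as a price vector. The valuation $v$ satisfies *gross substitutes* (Kelso and Crawford, 1982) if making some projects more attractive never brings in another project. Formally, whenever $x$ and $x'$ are the unique optima at $\mu$ and at $\mu'\ge\mu$, we require $x'_i\le x_i$ for every $i$ with $\mu'_i=\mu_i$.

This is known to hold if and only if the difference of any two neighbors has at most one positive and at most one negative entry (Baldwin and Klemperer, 2019, Section 3). Similarly, a family of sets of equal size is the family of bases of a matroid if and only if every edge of the convex hull of their indicator vectors is parallel to some $e_i-e_j$ (Gelfand et al., 1987). Theorem 4.1 therefore gives the following.

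**Corollary 4.4.** *For 0/1 plans, an itemizing proper DSR exists if and only if $v$ satisfies gross substitutes. If also $v=0$ and all plans use equally many projects, one exists if and only if the plans are the bases of a matroid.*

## 5 Entire distributions can be elicited for secure projects

Assume the single-entry property. Call a project *secure at $\mu$* if it is used by every plan that is optimal at $\mu^*$, and let $K(\mu)$ be the set of secure projects. These are the chosen projects that remain indispensable when all unchosen projects improve to their break-even values.

Call two beliefs $P,P'$ *interchangeable* if

1. some plan $x$ is optimal under both, with $\mu_{S(x)}=\mu'_{S(x)}$; and
2. $P_K=P'_K$ for $K=K(\mu)$.

By Lemma 4.2(b), the first condition implies $K(\mu)=K(\mu')$.

**Theorem 5.1.** *Assume the single-entry property. Every proper DSR pools every interchangeable pair of beliefs. Conversely, there is a proper DSR that pools no other pair. It is itemizing and strictly proper w.r.t. the recommendation, and every best report under $P$ satisfies $\hat P_{K(\mu)}=P_{K(\mu)}$.*

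So the principal can learn an optimal plan, the mean of each project in it, and the joint distribution of the secure projects. She can learn nothing further with strict incentives.

**Example 3** (The best $k$ of $n$, continued)**.** Let $1\le k<n$, and let $\mu_{(k)}$ be the $k$-th largest mean. Then

$$\mu^*_i=\max(\mu_i,\mu_{(k)}),\qquad K(\mu)=\{i:\mu_i>\mu_{(k)}\}.$$

When the means are distinct, the principal can elicit the whole joint distribution of the best $k-1$ projects. She cannot elicit the variance of the $k$-th project or its correlation with the others. For $k=1$ no project is secure, and we recover the impossibility result of Oesterheld and Conitzer.

The case $k=2$ shows the idea of the construction. Write $\|P_T\|^2=\sum_zP_T(z)^2$. On top of the rule of Example 1, give the expert one share in each recommended project. Allow him to exchange one of these for a second share in the other project, say $i$, at the fee

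$$c\,\big(2-2\hat P_i(y_i)+\|\hat P_i\|^2\big).$$

This is a shifted Brier loss. Its expectation is minimized only by $\hat P_i=P_i$, and the minimum lies between $c$ and $2c$. The exchange is therefore profitable only if $i$ is the best project, and it is profitable whenever that project leads by more than $2c$. The principal does not know the size of the lead, so she offers a weighted sum of these options with $c$ tending to zero.

## 6 Characterization for linear programs

We now turn to a class of problems for which we can describe all proper rules, whether or not the single-entry property holds. Let $A$ be an $m\times n$ matrix with columns $A_i$, and write

$$X(d)=\{z\in\mathbb R^n_{\ge0}:Az=d\}.$$

The principal has resources $b$. Her plans are the vertices of $X=X(b)$, which is nonempty and bounded, and $v=0$. In this section we also assume that every project is left out by some plan.

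### 6.1 Selling shares in summands

Define

$$L=\bigcap_{x\in\mathcal X}\operatorname{span}\{A_i:i\in S(x)\}.$$

The columns used by a vertex $x$ are linearly independent. So for $d\in L$ there is a unique vector $x(d)$ that vanishes outside $S(x)$ and satisfies $Ax(d)=d$. Let

$$D=\{d\in L:x(d)\ge0\text{ for every }x\in\mathcal X\}.$$

A firm with resources $d\in D$ can mirror any plan of the principal without using an additional project. Up to translation, the polytopes $X(d)$ with $d\in D$ are exactly the Minkowski summands of dilates of $X$ (Lemma E.2).

A vector of *shadow prices* for $\mu$ is a minimizer of $b\cdot\lambda$ subject to $A^\top\lambda\ge\mu$. All such vectors have the same orthogonal projection onto $L$ (Lemma E.1), which we denote by $\pi(\mu)$.

**Theorem 6.1.** *A DSR $s$ is proper if and only if there is a convex function $g\colon L\to\mathbb R$, all of whose subgradients lie in $D$, with the following property. For every report $(x,\hat P)$, there is a subgradient $d$ of $g$ at $\hat\pi=\pi(\hat\mu)$ such that*

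$$s(x,\hat P,y)\le x(d)\cdot y-\big(d\cdot\hat\pi-g(\hat\pi)\big)\tag{2}$$

*for all $y$, with equality on the support of $\hat P$. In that case $G(P)=g(\pi(\mu))$.*

In words, the expert buys a resource bundle $d\in D$ at a posted price. He then receives the returns of a firm that has these resources and mirrors his recommendation. The only other freedom is to penalize outcomes that he declared impossible.

### 6.2 What can be elicited

**Corollary 6.2.** *Every proper DSR pools any two beliefs that have a common optimal plan and satisfy $\pi(\mu)=\pi(\mu')$. Some proper DSR, strictly proper w.r.t. the recommendation, pools no other pair.*

Thus exactly $\dim L$ linear forecasts can be elicited along with the plan. The two extremes are classical notions. The polytope $X$ is *indecomposable* if each of its Minkowski summands is a translate of $tX$ for some $t\ge0$. The program is *nondegenerate* if every vertex uses $\operatorname{rank}A$ projects.

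**Corollary 6.3.** *The expected total is the only elicitable forecast, meaning that $L=\mathbb Rb$, if and only if $X$ is indecomposable. An itemizing proper DSR exists if and only if the program is nondegenerate.*

**Example 4** (Transportation and assignment)**.** Let the projects be all routes from a set of sources to a set of sinks. The vector $b$ lists positive supplies and demands, and no route is forced to be used. Call a set $I$ of sources and a set $J$ of sinks *balanced* if $b(I)=b(J)$, where $b(I)=\sum_{i\in I}b_i$.

The routes used by a vertex form a spanning forest whose components are balanced. Their columns span the vectors that balance on each component. Moreover, every balanced pair is a union of components for some vertex, obtained by serving the pair and its complement separately. Hence

$$L=\{d:d(I)=d(J)\text{ for all balanced }I,J\}.$$

For generic supplies and demands, only the empty and full pairs are balanced, and the forecast can be itemized. In an assignment problem of any size, each source balances each sink. So $L=\mathbb Rb$ and only the total can be elicited, although the principal observes the return of every assignment she makes.

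**Example 5** (Paths)**.** Let the plans be the source–sink paths of an acyclic network in which every arc lies on some but not all of these paths. Here $A$ is the node–arc incidence matrix. The columns of a path span the zero-sum vectors supported on its nodes. So $L$ consists of the zero-sum vectors supported on the nodes that every path visits. The principal can elicit the expected return of each leg between consecutive unavoidable nodes, and nothing finer.

## 7 Related work

### 7.1 Oesterheld and Conitzer (2021)

This is the closest earlier work. It builds on the two-outcome analysis of Othman and Sandholm (2010). Without private evidence, and with outcomes identified with their utilities, its model corresponds to $\mathcal X=\{e_1,\dots,e_n\}$. Then $X$ is a simplex, $D$ is a ray, and Theorem 6.1 reduces to their characterization by shares. Their principal may also observe evidence, which we do not model, and she can then elicit one mean per evidence value. This resembles Example 5 for a chain of parallel arcs, and it prompted our question.

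Lemma 3.1 adapts the tie and mixture arguments of their Lemma B.3 and Theorem 3.1. Passing between convex functions and proper scores is standard (Gneiting and Raftery, 2007; Frongillo and Kash, 2014). The work here lies in finding the convex functions that are compatible with what the principal observes. Theorem 4.1 covers every problem in our model. Determining everything that can be elicited remains open for problems outside the classes of Sections 5 and 6.

### 7.2 Other ways of eliciting more than the mean

Chen et al. (2014) elicit full distributions by taking every action with positive probability. Hudson (2025) uses two or more competing experts. Boeken, Zoeter, and Mooij (2025, Theorem 4) add a small strictly proper score to the principal's utility, assuming a known lower bound on the utility gaps between actions. They also study scores based on unbiased estimates of a divergence. Theorem 5.1 likewise uses small Brier scores, but it needs no bound on the gaps, because the expert selects the scores that his lead can support.

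### 7.3 York, Dahleh, and Parkes (2021)

These authors elicit repayment probabilities for several borrowers when only funded loans are observed. With one recommender and no limit on the number of loans, their truncated Winkler mechanism is strictly proper for each funded borrower. This corresponds to additive $v$ in Corollary 4.4. With a limit on the number of loans, they obtain strict incentives from each recommender's uncertainty about the other recommenders' reports.

### 7.4 Convexity and polyhedra

Several of our tools have precedents. For matroids, the break-even vector is, up to sign, the subdominant matroid ultrametric of Ardila (2004). The proof of Lemma 4.2(c) is an exact penalty argument of the kind familiar from linear programming. The description of Minkowski summands by right-hand sides goes back to McMullen (1973). Appendix D uses the closure of differences of convex functions under minima (Hartman, 1959). Cowgill (2026) also implements a prescribed cutoff as the boundary between two convex options, in a model where the expert has a private stake in the decision.

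## A Background: convex analysis

**Fact A.1** (Rockafellar, 1970, Theorems 23.4, 24.4, 24.7 and 25.6)**.** *A finite convex function on $\mathbb R^k$ has a subgradient at every point. Its subgradients are bounded on bounded sets. A limit of subgradients along a convergent sequence of points is a subgradient at the limit point. Every subgradient lies in the closed convex hull of the gradients at points of differentiability.*

**Fact A.2** (a consequence of Rockafellar, 1970, Theorem 31.1)**.** *If $f\le F$ are finite functions on $\mathbb R^k$, with $f$ concave and $F$ convex, then $f\le\ell\le F$ for some affine function $\ell$.*

**Lemma A.3.** *(a) For three distinct plans, $R_x\cap R_{x'}\cap R_{x''}$ has dimension at most $n-2$.*

*(b) A vector $\eta$ lies in $R_x$ if and only if*

$$x'\cdot\eta+v(x')\le x\cdot\eta+v(x)\quad\text{for every neighbor }x'\text{ of }x.\tag{3}$$

*Proof.* (a) Otherwise the three plans' affine utility functions agree on a hyperplane, so their differences are proportional. One of the functions is then a convex combination of the other two, and its plan is never the unique optimum.

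(b) The polyhedron $R_x$ is full-dimensional, so it is cut out by those of its defining inequalities that define facets. The inequality for $x'$ defines the face $R_x\cap R_{x'}$, which is a facet exactly when $x'$ is a neighbor of $x$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

(a) By propriety, $G$ is the pointwise maximum over all reports of the affine functions $P\mapsto s(x,\hat P,P)$. So it is convex, and it is lower semicontinuous on every segment. A finite convex function on a closed interval is also upper semicontinuous.

(b) The payment for the report $(x,P)$ depends only on $Y_{S(x)}$. Hence

$$G(P')\ge s(x,P,P')=s(x,P,P)=G(P).$$

The reverse inequality follows by symmetry.

(c) For any $P,P'$ with midpoint $Q$, and any report $(x,Q)$,

$$\big[G(P)-s(x,Q,P)\big]+\big[G(P')-s(x,Q,P')\big]=G(P)+G(P')-2G(Q).\tag{4}$$

Both brackets are nonnegative. If the right side is zero, both vanish. ∎

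Part (b) would still hold if Definition 1 required only *some* honest report to be best. To see this, mix $P$ and $P'$ with the same point mass in the interior of $R_x$, which makes $x$ the unique optimum. Then let the weight of the point mass tend to zero and use (a).

### B.2 Proof of Lemma 3.2

Let $Y\sim P$, and replace $Y_j$ by the constant $\eta_j$ for every $j\notin S(x)$. The resulting belief has mean $\eta\in R_x$ and the same marginal on $S(x)$. By Lemma 3.1(b), $G$ is unchanged.

Now take each plan $x'$ that is optimal at $\eta$ in turn, and replace $Y_j$ by $\eta_j$ for every $j\notin S(x')$. Each step preserves the mean $\eta$ and the marginal on $S(x')$, so it preserves $G$. At the end, exactly the coordinates outside $K$ have been replaced. ∎

### B.3 Proof of Lemma 3.3

At an interior point of $R_x$, the function $F$ is locally constant in the coordinates outside $S(x)$. So all its subgradients there vanish outside $S(x)$. Approach $\hat\mu$ by interior points of $R_x$ and pass to a convergent subsequence of their subgradients. By Fact A.1, the limit is the required $q$.

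The payment $s_F$ then depends on $y$ only through $y_{S(x)}$. Its expectation under $P$ is $F(\hat\mu)+q\cdot(\mu-\hat\mu)\le F(\mu)$, with equality for honest reports. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.2

Let $x$ be optimal at $\mu$, and let $S=S(x)$. For $\eta\ge\mu$,

$$V(\eta)\ge x\cdot\eta+v(x)=V(\mu)+x\cdot(\eta-\mu)\ge V(\mu).$$

So $V(\eta)=V(\mu)$ if and only if $\eta\in R_x$ and $\eta_S=\mu_S$.

Fix $\eta_S=\mu_S$ and consider the inequalities (3). Those with $S(x')\subseteq S$ hold because $\mu\in R_x$. By the single-entry property, each of the others has $S(x')\setminus S=\{j\}$ for some $j$, and it reads

$$\eta_j\le\frac{v(x)-v(x')+\sum_{i\in S}(x_i-x'_i)\mu_i}{x'_j}.\tag{5}$$

Every $j\notin S$ has at least one such bound. Otherwise $x$ would remain optimal as $\mu_j\to\infty$, although some plan uses $j$.

The set in (a) is therefore a box. Its greatest element $\mu^*$ lies in $R_x$ and equals $\mu$ on $S$. For $j\notin S$, the coordinate $\mu^*_j$ is the smallest of the bounds (5), which depend only on $\mu_S$. This proves (a) and (b).

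For (c), fix $j$. If $j\in S$, let $z=x$. Otherwise let $z$ be a neighbor that gives the smallest bound (5). In both cases $z$ is optimal at $\mu^*$ and $j\in S(z)\subseteq S\cup\{j\}$. Any $\eta\ge\mu$ satisfies $\eta_S\ge\mu^*_S$, so

$$V(\eta)-V(\mu)=V(\eta)-V(\mu^*)\ge z\cdot(\eta-\mu^*)\ge z_j(\eta_j-\mu^*_j).$$

It follows that $M(V(\eta)-V(\mu))\ge\eta_j-\mu^*_j$. Indeed, if $\eta_j\ge\mu^*_j$ we use $Mz_j\ge1$, and otherwise we use $V(\eta)\ge V(\mu)$. Equality holds at $\eta=\mu^*$. Hence

$$F_j(\mu)=\min_{\eta\ge\mu}\,\big(MV(\eta)-\eta_j\big).$$

This is the partial minimum of a convex function over the convex set $\{(\mu,\eta):\eta\ge\mu\}$, so $F_j$ is convex. It is observable by (b). ∎

### C.2 Proof of Theorem 4.1

$\Leftarrow$: Rule (1) is affine in $y$ and depends only on $y_{S(x)}$. Under $P$, the expectation of its $j$-th term is

$$e^{F_j(\hat\mu)}\big(1+q^j\cdot(\mu-\hat\mu)\big)\le e^{F_j(\hat\mu)}\big(1+F_j(\mu)-F_j(\hat\mu)\big)\le e^{F_j(\mu)}.$$

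Honest reports give equality throughout, so the rule is proper.

A best report must also give equality throughout, for every $j$. Equality in the first inequality for $j=0$ says that $x\cdot\mu+v(x)=V(\mu)$, so $x$ is optimal under $P$. Equality in the second says that $F_j(\hat\mu)=F_j(\mu)$. As this holds for $j=0,\dots,n$, we get $\hat\mu^*=\mu^*$. Since $x$ is optimal at both $\hat\mu$ and $\mu$, Lemma 4.2(b) gives $\hat\mu_{S(x)}=\mu_{S(x)}$.

$\Rightarrow$: Suppose that $x,x'$ are neighbors and that $i,j\in S(x)\setminus S(x')$ are distinct. Let $s$ be proper, and let $H$ be the hyperplane on which $x$ and $x'$ have equal utility. By Lemma A.3(a), there is a nonempty relatively open set $W_0\subseteq H$ on which the optimal plans are exactly $x$ and $x'$.

The nonzero vector $x_je_i-x_ie_j$ is orthogonal to both $x$ and $x'$, so it is parallel to $H$. Choose a small positive multiple $w$ of it, and a nonempty relatively open set $W\subseteq W_0$, such that $W\pm w\subseteq W_0$. For $\eta\in W$, put

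$$P^\pm=\delta_{\eta\pm w},\qquad Q=\tfrac12P^++\tfrac12P^-.$$

Plan $x'$ is optimal under all three beliefs, and they have the same marginal on $S(x')$. By Lemma 3.1(b), $G$ takes the same value on all three. By Lemma 3.1(c), the report $(x,Q)$ is best under $P^+$. This report misstates the mean of $i\in S(x)$ by $w_i>0$, so $s$ is not itemizing. ∎

### C.3 Proof of Proposition 4.3

We keep the notation of the preceding proof and set $\rho=w_i/2$.

(a) Fix a point mass in the interior of $R_x$. Mix it with weight $t\in(0,\frac12]$ into $P^+,P^-,Q$ to obtain $P_t^+,P_t^-,Q_t$. Under each of these beliefs, $x$ is the unique optimum. Under $P_t^+$, the report $(x,Q_t)$ misstates the mean of $i$ by $(1-t)w_i\ge\rho$. By (4), it loses at most

$$G(P_t^+)+G(P_t^-)-2G(Q_t).$$

By Lemma 3.1(a), this tends to zero as $t\to0$.

(b) Let $u$ be zero on $S(x)$ and positive elsewhere, and translate $P^+,P^-,Q$ by $-u$. This leaves the expected utility of $x$ unchanged, strictly lowers that of $x'$, and raises that of no plan. So $x$ becomes the unique optimum. By Lemma 3.1(b), the three values of $G$ remain equal. By Lemma 3.1(c), the translated misreport loses nothing.

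The translated belief $P^+$ has mean $\eta+w-u$. The normal vector $x-x'$ of $H$ has a nonzero coordinate outside $S(x)$. So, as $\eta$ and $u$ vary, these means fill a set with nonempty interior. ∎

## D Proofs for Section 5

### D.1 An optional Brier score

**Lemma D.1.** *Let $T\subseteq N$ be nonempty. Let $F^+,F^-$ be observable, and put $\Delta=F^+-F^-$. Suppose that whenever $\Delta(\mu)>0$, every plan optimal at $\mu$ uses all of $T$. Then there is a proper DSR $s_T$ such that, if $\Delta(\mu)>0$, every best report under $P$ satisfies $\hat P_T=P_T$.*

*Proof.* For $c>0$, define

$$s_{T,c}(x,\hat P,y)=\begin{cases}s_{F^+}(x,\hat P,y)-c\big(2-2\hat P_T(y_T)+\|\hat P_T\|^2\big)&\text{if }\Delta(\hat\mu)>c\big(2-\|\hat P_T\|^2\big),\\[2pt] s_{F^-}(x,\hat P,y)&\text{otherwise.}\end{cases}$$

Since $\|\hat P_T\|^2\le1$, the first case implies $\Delta(\hat\mu)>0$ and hence $T\subseteq S(x)$. So $s_{T,c}$ is a DSR.

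Under $P$, a report in the second case earns at most $F^-(\mu)$. A report in the first case earns at most

$$F^+(\mu)-c\big(2-\|P_T\|^2\big)-c\,\|\hat P_T-P_T\|^2.$$

An honest report earns exactly

$$\max\big\{F^-(\mu),\ F^+(\mu)-c(2-\|P_T\|^2)\big\},$$

so $s_{T,c}$ is proper. If $\Delta(\mu)>2c$, the second entry of this maximum is strictly larger than the first. A best report must then fall in the first case and satisfy $\hat P_T=P_T$.

Set $s_T=\sum_{k\ge1}2^{-k}s_{T,1/k}$. For a fixed report and outcome, the values of $s_{T,1/k}$ are bounded in $k$, so the series converges. Beliefs have finite support, so expectations can be taken term by term. An honest report maximizes every term. Hence $s_T$ is proper, and every best report maximizes every term. Choosing $k>2/\Delta(\mu)$ completes the proof. ∎

**Remark D.2.** Let the plans be $(0,0)$ and $(1,1)$, with $v=0$. Lemma D.1 with $T=N$, $F^+=V$ and $F^-=0$ elicits the whole belief whenever $\mu_1+\mu_2>0$. So Proposition 4.3(b) can fail when one plan's projects are contained in the other's.

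### D.2 Proof of Theorem 5.1

Let $P,P'$ be interchangeable, with common optimal plan $x$ and secure set $K$. Their midpoint $Q$ also has $x$ as an optimal plan, and it has the same means on $S(x)$ and the same marginal on $K$. By Lemma 4.2(b), all three beliefs have the same break-even vector $\mu^*$. Lemma 3.2 with $\eta=\mu^*$ gives $G(P)=G(P')=G(Q)$ for every proper DSR. By Lemma 3.1(c), $P$ and $P'$ are pooled.

For the converse, observable functions are closed under sums, nonnegative multiples and finite maxima. Their differences therefore form a vector space $\mathcal F$. This space is closed under finite minima, because

$$\min(f_1-g_1,\ f_2-g_2)=(f_1+f_2)-\max(f_2+g_1,\ f_1+g_2).$$

It contains the constants and $V$. By Lemma 4.2(c), it also contains each function $\mu\mapsto\mu^*_j$. So for every nonempty $T\subseteq N$ it contains

$$\Delta_T(\mu)=\min\Big(\{1\}\cup\big\{V(\mu)-x\cdot\mu^*-v(x):x\in\mathcal X,\ T\not\subseteq S(x)\big\}\Big).$$

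Since $V(\mu)=V(\mu^*)$, we have $\Delta_T(\mu)>0$ if and only if $T\subseteq K(\mu)$. Every plan optimal at $\mu$ is optimal at $\mu^*$, so it uses all of $K(\mu)$. Lemma D.1 therefore applies to $\Delta_T$ and gives a rule $s_T$. Let

$$s=s^{\mathrm{item}}+\sum_{\emptyset\ne T\subseteq N}s_T.$$

This rule is proper, and a best report $(x,\hat P)$ under $P$ is best for each summand. By Appendix C.2, $x$ is optimal under $P$ and $\hat\mu_{S(x)}=\mu_{S(x)}$. The summand with $T=K(\mu)$ gives $\hat P_{K(\mu)}=P_{K(\mu)}$, and this equality is vacuous if $K(\mu)=\emptyset$. If the same report is best under $P'$, these conclusions also hold for $P'$. So $P$ and $P'$ are interchangeable. ∎

## E Proofs for Section 6

The map $d\mapsto x(d)$ is linear, and $x(b)=x$ is positive on $S(x)$. So the closed convex cone $D$ contains a neighborhood of $b$ in $L$. Also $b\ne0$, since $X$ is bounded and contains a nonzero point.

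### E.1 Shadow prices and summands

**Lemma E.1.** *The projection $\pi(\mu)$ is well defined, and the following hold.*

*(a) If $x$ is optimal at $\mu$, then $x(d)\cdot\mu=d\cdot\pi(\mu)$ for all $d\in L$. In particular, $\pi$ is linear on $R_x$.*

*(b) If $d\in D$ and $z\in X(d)$, then $z\cdot\mu\le d\cdot\pi(\mu)$.*

*(c) If $x(d)$ is positive on $S(x)$ and $x(d)\cdot\mu=d\cdot\pi(\mu)$, then $x$ is optimal at $\mu$.*

*Proof.* By linear programming duality, shadow prices $\lambda$ exist, and a vertex $x$ is optimal if and only if $A^\top\lambda=\mu$ on $S(x)$. For such an $x$ and any $d\in L$,

$$x(d)\cdot\mu=x(d)\cdot A^\top\lambda=d\cdot\lambda.$$

This determines the projection of $\lambda$ onto $L$ and proves (a).

For (b), $z\cdot\mu\le z\cdot A^\top\lambda=d\cdot\lambda$. For (c), the hypothesis gives $x(d)\cdot(A^\top\lambda-\mu)=0$. Since $A^\top\lambda\ge\mu$, this forces $A^\top\lambda=\mu$ on $S(x)$. ∎

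The next lemma is classical (McMullen, 1973). We include a proof in our notation.

**Lemma E.2.** *Up to translation, the Minkowski summands of the polytopes $tX$ with $t>0$ are exactly the sets $X(d)$ with $d\in D$.*

*Proof.* For $d\in D$, Lemma E.1 shows that the support function of $X(d)$ is $\mu\mapsto d\cdot\pi(\mu)$. For large $t$ we have $tb-d\in D$. Adding support functions gives $tX=X(d)+X(tb-d)$.

Conversely, let $tX=Z+Z'$. Translate the summands in opposite directions so that every coordinate has minimum zero on $Z$. The same then holds on $Z'$, because it holds on $X$. The map $z\mapsto Az$ is constant on $Z+Z'$, so it takes a single value $d$ on $Z$.

Let $x$ be a vertex, and let $\mu$ lie in the interior of $R_x$. Then $tx=z+z'$, where $z$ and $z'$ maximize the inner product with $\mu$ over $Z$ and $Z'$. Both vectors are nonnegative, so $z$ vanishes outside $S(x)$. As this holds for every vertex, $d\in D$ and $z=x(d)$. The support functions of $Z$ and $X(d)$ thus agree on a dense set, so $Z=X(d)$. ∎

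### E.2 Proof of Theorem 6.1

$\Leftarrow$: By (2), Lemma E.1(b) and the subgradient inequality,

$$s(x,\hat P,P)\le x(d)\cdot\mu-d\cdot\hat\pi+g(\hat\pi)\le g(\hat\pi)+d\cdot(\pi(\mu)-\hat\pi)\le g(\pi(\mu)).\tag{6}$$

For an honest report, all three inequalities are equalities.

$\Rightarrow$: Let $s$ be proper.

*Step 1: $G$ depends only on the shadow prices.* For any $\lambda\in\mathbb R^m$, every plan has utility $b\cdot\lambda$ at the point $A^\top\lambda$, so every plan is optimal there. Now let $\lambda$ be shadow prices for the mean of $P$, and apply Lemma 3.2 with $\eta=A^\top\lambda$. No project is used by all plans, so $G(P)=G(\delta_{A^\top\lambda})$.

Hence $G(P)=F(\mu)$ for a function $F$, which is convex and observable by Lemma 3.1. The convex function $h(\lambda)=F(A^\top\lambda)$ satisfies $F(\mu)=h(\lambda)$ whenever $\lambda$ is a vector of shadow prices for $\mu$.

*Step 2: subgradients of $F$ are nonnegative.* Fix $j$, a plan $x$ that leaves out $j$, and $\mu\in R_x$. For $t\ge0$, the point $\mu-te_j$ lies in $R_x$, so $F(\mu-te_j)=F(\mu)$. If $q$ is a subgradient of $F$ at any point $\mu'$, then

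$$F(\mu)\ge F(\mu')+q\cdot(\mu-\mu')-tq_j\quad\text{for all }t\ge0.$$

Thus $q_j\ge0$.

*Step 3: subgradients of $h$ lie in $D$.* Suppose that $h$ is differentiable at $\lambda$, and let $x$ be any plan. Since $A^\top\lambda\in R_x$, Lemma 3.3 gives a subgradient $q$ of $F$ at $A^\top\lambda$ that vanishes outside $S(x)$. By Step 2, $q\ge0$. The vector $Aq$ is a subgradient of $h$ at $\lambda$, so $Aq=\nabla h(\lambda)$. As $x$ was arbitrary, $\nabla h(\lambda)\in D$. By Fact A.1, every subgradient of $h$ lies in $D$.

Since $D\subseteq L$, the subgradient inequality gives $h(\lambda')\ge h(\lambda)$ whenever $\lambda'-\lambda$ is orthogonal to $L$. By symmetry, equality holds. So the restriction $g$ of $h$ to $L$ has all its subgradients in $D$ and satisfies $F(\mu)=g(\pi(\mu))$.

*Step 4: the payments.* Fix a report $(x,\hat P)$, and let

$$\sigma(y)=s(x,\hat P,y),\qquad \bar\sigma(\mu)=\sup\{\mathbb E_P[\sigma(Y)]:P\text{ has mean }\mu\}.$$

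The function $\bar\sigma$ is concave. By propriety, $\sigma\le\bar\sigma\le F$ and $\bar\sigma(\hat\mu)=F(\hat\mu)$. Fact A.2 gives an affine function

$$\ell(y)=F(\hat\mu)+q\cdot(y-\hat\mu)\qquad\text{with }\sigma\le\ell\le F.$$

For $j\notin S(x)$, the function $\sigma$ is constant in $y_j$, so $\sigma\le\ell$ forces $q_j=0$. Also $\mathbb E_{\hat P}[\ell(Y)-\sigma(Y)]=0$, so $\sigma=\ell$ on the support of $\hat P$.

Let $\hat\lambda$ be shadow prices for $\hat\mu$. The vectors $A^\top\hat\lambda$ and $\hat\mu$ agree on $S(x)$, so

$$\ell(A^\top\hat\lambda)=F(\hat\mu)=h(\hat\lambda).$$

Since $\ell(A^\top\lambda)\le h(\lambda)$ for all $\lambda$, the vector $d=Aq$ is a subgradient of $h$ at $\hat\lambda$. It therefore lies in $D$ and is a subgradient of $g$ at $\hat\pi$. Finally, $q=x(d)$, and $q\cdot\hat\mu=d\cdot\hat\pi$ by Lemma E.1(a). So $\ell$ is the right side of (2). ∎

### E.3 Proof of Corollary 6.2

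Suppose that $\mu,\mu'\in R_x$ and $\pi(\mu)=\pi(\mu')$. By Lemma E.1(a), $\pi$ takes the same value at their midpoint. Theorem 6.1 and Lemma 3.1(c) then show that every proper DSR pools $P$ and $P'$.

For the second claim, choose a basis $d_1,\dots,d_r$ of $L$ so close to $b$ that every $x(d_l)$ is positive on $S(x)$. Let

$$g(p)=\sum_{l=1}^r e^{d_l\cdot p}\qquad(p\in L),$$

and define $s$ by equality in (2). The function $g$ is strictly convex. Each of its gradients $d$ is a positive combination of the $d_l$, so $d\in D$ and $x(d)$ is positive on $S(x)$. Thus $s$ is proper, and a best report gives equality throughout (6). By Lemma E.1(c), the recommended plan is optimal. By strict convexity, $\hat\pi=\pi(\mu)$. So any two pooled beliefs have a common optimal plan and the same value of $\pi$. ∎

### E.4 Proof of Corollary 6.3

For $d\in D$, every coordinate has minimum zero on $X(d)$. So if $X(d)$ is a translate of $tX$, the translation is zero and $d=tb$. By Lemma E.2, $X$ is therefore indecomposable if and only if $D=\mathbb R_{\ge0}b$. Since $D$ contains a neighborhood of $b$ in $L$ and does not contain $-b$, this is equivalent to $L=\mathbb Rb$. In that case $\pi(\mu)$ carries the same information as $b\cdot\pi(\mu)=V(\mu)$.

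If the program is nondegenerate, then $L$ is the column space of $A$. For an optimal plan $x$ and $i\in S(x)$, Lemma E.1(a) with $d=A_i$ gives $\mu_i=A_i\cdot\pi(\mu)$. So the rule of Appendix E.3 is itemizing.

If the program is degenerate, then some plan $x$ has $|S(x)|>\dim L$. Otherwise the columns of every plan would span $L$. Since every column is used by some plan, $L$ would then be the column space of $A$, and the program would be nondegenerate.

For this $x$, choose $w\ne0$ that vanishes outside $S(x)$ and is orthogonal to $\{x(d):d\in L\}$. Take $\mu$ in the interior of $R_x$, and scale $w$ so that $\mu\pm w\in R_x$. By Lemma E.1(a), $\pi(\mu\pm w)=\pi(\mu)$. By Theorem 6.1 and Lemma 3.1(c), the report $\big(x,\frac12\delta_{\mu+w}+\frac12\delta_{\mu-w}\big)$ is best under $\delta_{\mu+w}$ for every proper DSR. So no proper DSR is itemizing. ∎
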